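# Domain Adaptation under Informative Missingness Shift: A Sharp Threshold for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a condition gets recorded usually depends on the patient, and this dependence differs between hospitals. We study adaptation between two domains that share a population, where unrecorded values appear as zeros with no indicator and only the source is labeled. Zhou, Balakrishnan and Lipton (2023) identified the optimal target predictor when underreporting is completely at random, and left the dependent case open. We let the reporting rate of each of $d$ discrete covariates be an unrestricted, domain-specific function of the label and of the unobserved true values of other covariates. For binary data, our results are as follows: (i) the target predictor is generically identified as soon as each rate ignores $2\log_2 d+O(1)$ covariates; (ii) this threshold is sharp up to the additive constant, and is twice what parameter counting predicts; (iii) if it is unknown which covariates matter, each rate may depend on $d/2-O(\log d)$ of them, but not on more than $d/2$; and (iv) for a broad class of dependence structures, the rates and the clean distribution are identified too. We also give a root-$n$ consistent estimator and, for non-binary covariates, an approximate result that allows correlated masks and population shift.

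## 1 Introduction

Consider two hospitals that serve the same population. The first tests for kidney disease mainly in patients with diabetes, and the second mainly in patients with heart failure. At both, an untested patient looks in the database exactly like a patient with healthy kidneys. Diabetes and heart failure are themselves recorded only some of the time, for reasons that involve still other conditions, and sicker patients are documented more thoroughly.

Suppose that outcomes are available at the first hospital and that we need a predictor for the second. We cannot see which zeros are false, and we cannot see the variables that caused them. There may be no covariate that is reliably recorded, and none that is irrelevant to the recording of all the others. Do the data determine the right predictor?

Zhou et al. (2023) formalized this task as Domain Adaptation under Missingness Shift (DAMS). They solved it for underreporting completely at random (UCAR), where each covariate has one reporting rate per domain. They closed by asking about rates that depend on other covariates, and about other graphical structures.

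In this work, we answer that question for masks that are independent given the clean covariates and the label. Identification can fail as soon as one rate depends on one other covariate. However, such failures have measure zero until the dependence is almost total, and we locate the point at which this changes. With 1,000 binary covariates and a binary label, every rate may depend arbitrarily on the label and on any specified 974 other covariates. The target predictor is then identified for almost every instance. With 981 in place of 974, there is a structure for which it is almost never identified.

We then treat unknown structures, show that dependence can reveal the absolute reporting rates, and give an estimator. Finally, we obtain a weaker conclusion for general parametric mechanisms.

## 2 Related Work

The closest work is Zhou et al. (2023). They prove that under UCAR the labeled target distribution is an identifiable linear image of the labeled source distribution, although the rates are not identifiable. We keep their reachability order and their strategy of identifying the linear map directly. With indicators observed, Rockenschaub et al. (2024) show that non-ignorable shifts can change the Bayes predictor, and Stokes et al. (2025) reduce such shifts to an imputation problem.

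Graphical identification theory for missing data also assumes observed indicators (Mohan and Pearl, 2021; Nabi et al., 2020). Without them, Phung et al. (2024) show that a single domain does not identify the clean distribution under any missingness graph, and they turn to proxies for the indicators. Adams et al. (2019) treat one underreported exposure. Shadow-variable methods use an auxiliary variable that is excluded from the missingness mechanism (d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). Our exclusions play a related role, but they may differ from mask to mask, and the excluded covariates are themselves underreported.

We use generic identifiability in the sense of Allman et al. (2009). Our first step, Lemma A.1, is a standard kind of dimension count, with relatives in Sontag (2002), Tsakiris and Peng (2019) and Gesmundo et al. (2025). Comparing a rank with the total number of parameters does not prove our main theorem, because the model has exponentially many parameters while the relevant rank can be polynomial in $d$. The new ingredient is a local rigidity lemma. It bounds the number of parameters that a competing explanation can actually use in terms of that same rank.

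## 3 Problem Setup

Clean covariates $X$ take values in $\{0,\dots,q\}^d$ and the label $Y$ in $\{0,\dots,L-1\}$, where $q\ge1$ and $L\ge2$. Their joint law $p$ is unrestricted and is shared by the source $s$ and the target $t$. In each domain we see $\widetilde X=X\odot\xi$, where the mask $\xi\in\{0,1\}^d$ is unobserved.

**Informative underreporting.** Let $G$ be a directed graph on $[d]$ without loops. Cycles are allowed. An edge $i\to j$ means that the clean value $X_i$ may affect whether $X_j$ is recorded. Let $J\subseteq[d]$ be the set of masks that may depend on the label. In domain $e\in\{s,t\}$, the masks are independent given $(X,Y)$, with *reporting rates*
$$\pi^e_j(x,y)=P^e(\xi_j=1\mid X=x,Y=y)\in(0,1]\qquad (x_j\neq0).$$
Each $\pi_j^e$ is an arbitrary function of $x_j$, of $x_{\mathrm{pa}(j)}$ and, if $j\in J$, of $y$. Mask $j$ *ignores* the remaining $d-1-|\mathrm{pa}(j)|$ covariates. We write $\mathcal M(G,J)$ for the set of parameters $\theta=(p,\pi^s,\pi^t)$. For binary covariates, UCAR is the case where $G$ and $J$ are empty.

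**Definition 1 (Identification).** The *observables* are $P^s(\widetilde X,Y)$ and $P^t(\widetilde X)$. A *competitor* of $\theta$ is a parameter with the same observables. A quantity is *identified at $\theta$* within a model if all competitors in that model give it the same value.

Our goal is to identify $P^t(\widetilde X,Y)$. This determines $\mathbb E^t[Y\mid\widetilde X]$, as well as the best target predictor in any class and under any loss.

**Definition 2 (Generic).** A parameter in $\mathcal M(G,J)$ is *generic* if its free coordinates, namely the rates and all but one entry of $p$, are algebraically independent over $\mathbb Q$.

**Remark 1.** Lebesgue-almost every parameter is generic. By Tarski–Seidenberg, the set where identification fails is semialgebraic over $\mathbb Q$. If it contains no generic point, it has empty interior, so it lies in the zero set of one nonzero rational polynomial. Identification then holds on an open set of full measure that contains all generic points.

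## 4 Cost of Dependence

Under UCAR, identification needs no genericity. A single edge changes this.

**Example 1 (Two Worlds).** All variables are binary, and the only edge is $1\to2$. In both worlds, $X_2\sim\text{Bernoulli}(1/2)$ is independent of $(X_1,Y)$, and $\pi_2^s=1/2$.

| | World A | World B |
|---|---|---|
| $P(X_1=1)$ | $1/4$ | $1/2$ |
| $\pi_1^s=\pi_1^t$ | $1$ | $1/2$ |
| $\pi_2^t$ at $X_1=1$ and $X_1=0$ | $1,\ 1/2$ | $1,\ 1/4$ |
| $P(Y=1\mid X_1)$ at $X_1=1$ and $X_1=0$ | $0.9,\ 0.5$ | $0.9,\ 0.3$ |

In both worlds, $\widetilde X_1\sim\text{Bernoulli}(1/4)$, and $P(Y=1\mid\widetilde X_1)$ equals $0.9$ at $1$ and $0.5$ at $0$. In the source, $\widetilde X_2$ is an independent $\text{Bernoulli}(1/4)$. In the target, the records $(1,1)$ and $(0,1)$ have probabilities $1/8$ and $3/16$. The observables therefore agree. Yet $\mathbb E^t[Y\mid\widetilde X=(0,1)]$ is $0.5$ in World A and $0.7$ in World B.

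**Remark 2.** Appending independent covariates preserves the example. Thus no number of ignored covariates gives identification at every parameter.

**Remark 3.** Suppose that the covariates are binary, that $J=\emptyset$, and that each mask ignores exactly $m$ covariates. There are then $d\,2^{d-m}$ rates, and the unlabeled target supplies $2^d-1$ equations. Counting suggests a threshold at $m\approx\log_2 d$. We show next that this is wrong by a factor of two.

## 5 Identification Results

We begin with the main theorem.

**Theorem 5.1 (Sharp threshold).**

**(a)** *Let $G$ be any graph in which every mask ignores at least $m$ covariates, where*
$$(q+1)^m\ \ge\ 10\,L\,q^2d^2 .$$
*For every $J$ and every generic $\theta\in\mathcal M(G,J)$, the law $P^t(\widetilde X,Y)$ is identified within $\mathcal M(G,[d])$.*

**(b)** *Suppose instead that $0\le m\le d-3$ and*
$$(q+1)^m\ <\ \tfrac13\,q^2(d-m-1)(d-m-2).$$
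*Then there is a graph $G$ in which every mask ignores at least $m$ covariates, such that $\mathbb E^t[Y\mid\widetilde X]$ is identified within $\mathcal M(G,\emptyset)$ at no generic parameter.*

For binary data, the threshold is $m=2\log_2d+O(1)$. For finely discretized covariates ($q\ge10Ld^2$ and $d\ge8$), it is exactly three ignored covariates per mask.

The proof (Appendices A–E) studies the matrix $T$ that carries source moments to target moments. Suppose that a competitor's matrix differs from $T$ by a matrix of rank $R$. To reproduce generic data, the competitor must tune at least $R$ algebraically independent parameters. On the other hand, triangularity allows only $O(q^2d^2R)$ discrepancies in entries that erase at most two covariates. We show that these discrepancies account for every tuned parameter that affects $T$. Each parameter is shared by at least $(q+1)^m$ records, so only $O(Lq^2d^2R/(q+1)^m)$ can be tuned. This forces $R=0$.

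Dependence can also make more quantities identifiable than UCAR does.

**Theorem 5.2 (Recovery of the clean distribution).** *Suppose that every vertex of $G$ has a child that is not one of its parents. Suppose also that every mask ignores at least $m$ covariates, with $(q+1)^{m-1}>4Ld$. At every generic $\theta\in\mathcal M(G,J)$, all of $p$, $\pi^s$ and $\pi^t$ are identified within $\mathcal M(G,[d])$.*

The proof is in Appendix D. For binary data the condition reads $m\ge\log_2d+O(1)$, which is optimal by the count in Remark 3. As an example, let mask $j$ depend on everything except covariates $j+1,\dots,j+m$ modulo $d$, where $m\le d-2$. Every covariate is then underreported and affects the reporting of others, yet all true prevalences are identified.

Next, we drop the assumption that the graph is known. Let $\mathcal M_k$ be the union of the models $\mathcal M(G,[d])$ over all graphs with in-degrees at most $k$.

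**Theorem 5.3 (Unknown graph).** *Let $q=1$.*

**(a)** *If $2^{d-2k}>16Ld^3$, then $P^t(\widetilde X,Y)$ is identified within $\mathcal M_k$ at every generic point of every $\mathcal M(G,J)$ with in-degrees at most $k$.*

**(b)** *If $d\ge3$ and $k>d/2$, there is a nonempty open set of UCAR parameters at which $\mathbb E^t[Y\mid\widetilde X]$ is not identified within $\mathcal M_k$.*

Not knowing the graph therefore halves the admissible in-degree (proof in Appendix F).

Finally, we consider mechanisms outside the model of Section 3. A *parametric shift model* assigns to each $\vartheta\in\Theta\subseteq\mathbb R^D$ two channels $Q^e(\widetilde x\mid x,y)$ and weights $\omega(x,y)>0$, all given by rational functions of $\vartheta$ over $\mathbb Q$. The channels can only set coordinates to zero, and $Q^s(x\mid x,y)>0$. The clean law is $p$ in the source and is proportional to $\omega p$ in the target. This covers correlated masks, tests ordered on the basis of earlier recorded results, label shift and selection bias.

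Two records *conflict* if they have different nonzero values in some coordinate. Let $\gamma$ be the probability that two independent target records do not conflict.

**Theorem 5.4 (General mechanisms).** *In a parametric shift model, fix any $\vartheta$. For almost every $p$, each competitor agrees with $P^t(Y\mid\widetilde X=z)$ for all $z$ outside a set of target probability at most $\sqrt{(D+1)\gamma}$.*

The proof is in Appendix G. Suppose that each recorded coordinate, given the earlier ones, takes each of two nonzero values with probability at least $\epsilon$. Then $\gamma\le(1-2\epsilon^2)^d$, so the exceptional set is exponentially small for polynomial $D$. For binary covariates this theorem is vacuous.

## 6 Estimation Results

Let $\Phi(\theta)$ be the vector of observable probabilities. Given $n_s$ labeled source samples and $n_t$ unlabeled target samples, let $n=\min(n_s,n_t)$.

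**Algorithm 1 (Minimum-distance adjustment).**

1. Compute the empirical version $\widehat\Phi$ of the observables.
2. Choose $\widehat\theta\in\mathcal M(G,J)$ that minimizes $\|\Phi(\widehat\theta)-\widehat\Phi\|_2$ to within $1/n$.
3. Return the law $\widehat P^t(\widetilde X,Y)$ implied by $\widehat\theta$, and its regression function.

The estimate $\widehat\theta$ need not converge, since the rates need not be identified. The output does (proof in Appendix H).

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1(a), $\|\widehat P^t-P^t\|_1=O_P(n^{-1/2})$. The returned predictor has excess squared error $O_P(1/n)$ in the target.*

## 7 Discussion

For generic instances, adaptation without indicators needs far less than underreporting completely at random. It is enough that each recording decision ignores logarithmically many covariates, and different decisions may ignore different ones.

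The results have limits. They concern finite alphabets. Genericity in Theorems 5.1–5.3 excludes exact coincidences, such as a mask whose rates are the same in both domains. Theorem 5.4 allows these, with a weaker conclusion. The constant in Theorem 6.1 depends on the instance and is not bounded in terms of $d$, and we do not claim that Algorithm 1 is computationally efficient. Finding conditions on the population that give sample complexity polynomial in $d$ is a natural next step.

## Appendix A: Transfer Matrices and Their Rank

Let $V(x)=\{j:x_j\ne0\}$, and let $x\setminus A$ be $x$ with the coordinates in $A$ set to zero. Write $x\leadsto z$ if $z=x\setminus A$ for some $A$.

A *subcube* is a set of records obtained by fixing some coordinates. A subcube that contains more than half of another subcube contains all of it. A *cell* of mask $j$ is a subcube that fixes $x_{\mathrm{pa}(j)}$ and a nonzero value of $x_j$. For a fixed label, each rate $\pi_j^e$ is constant on these cells.

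Unless stated otherwise, $\theta$ is generic and primes refer to a competitor. Let $\mathbb F$ be the field generated by the true rates. For a collection $S$ of real numbers, $\operatorname{td}(S)$ is the transcendence degree of $\mathbb F(S)$ over $\mathbb F$.

The moments $M^e_y(z)=P^e(\widetilde X\leadsto z,\,Y=y)$ determine $P^e(\widetilde X,Y)$ by triangular inversion. They satisfy
$$M^e_y=K^e_y\,p(\cdot,y),\qquad K^e_y(z,x)=\mathbf 1[x\leadsto z]\prod_{j\in V(z)}\pi^e_j(x,y).$$
Each $K_y^e$ is triangular with positive diagonal. Hence $M_y^t=T_yM_y^s$, where
$$T_y=K^t_y(K^s_y)^{-1}.$$
All these matrices and their inverses vanish at $(z,x)$ unless $x\leadsto z$.

**Lemma A.1.** *Let $\mathbb F$ be any subfield of $\mathbb R$. Let $u\in\mathbb R^N$ satisfy $\operatorname{td}(u)=N-1$ and $\ell(u)=1$ for some linear form $\ell$ over $\mathbb F$. If $Eu=0$ for a real matrix $E$, then $\operatorname{rank}E\le\operatorname{td}(E)$.*

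*Proof.* The form $\ell$ is not in the row span of $E$. So $u$ satisfies $\operatorname{rank}E+1$ independent affine equations over $\mathbb F(E)$. Therefore $N-1\le\operatorname{td}(E)+(N-1-\operatorname{rank}E)$. ∎

A competitor satisfies $\sum_y(T'_y-T_y)M^s_y=0$. Let $R$ be the rank of the matrix formed by placing the blocks $T'_y-T_y$ side by side. The stacked vector $(M_y^s)_y$ is an invertible $\mathbb F$-linear image of $p$, so Lemma A.1 gives
$$R\le\sum_y\operatorname{td}(T'_y).\tag{1}$$
If $R=0$, the two labeled target laws agree.

From now on, fix a label $y$ and omit it. Define
$$\Delta=(T'-T)K'^s=K'^t-TK'^s .$$
This matrix has rank at most $R$. Its column $x$ involves the competitor's rates only at $x$.

**Lemma A.2.** *For each $A\subseteq[d]$, at most $q^{|A|}R$ records $x$ have $A\subseteq V(x)$ and $\Delta(x\setminus A,x)\ne0$.*

*Proof.* Consider those records with a given value of $x_A$. If two of them, $x$ and $\bar x$, have $\Delta(x\setminus A,\bar x)\neq0$, then $\bar x\leadsto x\setminus A$, and so $\bar x\leadsto x$. The submatrix with rows $x\setminus A$ and columns $x$ is thus triangular with nonzero diagonal. Its size is at most $R$. ∎

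## Appendix B: Equations at a Single Record

Fix $x$ and let $V=V(x)$. Children, adjacency and sinks (vertices without children) *at $x$* refer to the subgraph of $G$ induced on $V$.

For $B\subseteq V$ and $j\in V\setminus B$, put
$$o^e_j(B)=\frac1{\pi_j^e(x\setminus B)},\qquad \rho_j(B)=\frac{o_j^s(B)}{o_j^t(B)} .$$
We omit the argument when $B=\emptyset$, and write $i$ for $\{i\}$ and $ij$ for $\{i,j\}$. Over all masks and cells, and over labels where applicable, the distinct quantities $\rho$ and $o^t$ are algebraically independent generators of $\mathbb F$. Define
$$\delta^e_j=o'^e_j-o^e_j,\qquad w_B=\frac{\prod_{l\in V\setminus B}\rho_l(B)}{\prod_{l\in V}\rho_l},\qquad c_{ij}=w_iw_j-w_{ij},$$
$$a_{ij}=\big(w_i-w_{ij}\rho_j(i)\big)\,o^t_j(i)-\big(w_i-w_{ij}\rho_j\big)\,o_j^t .$$
We consider one equation for each subset of $V$ of size at most two:
$$\begin{aligned}
(\mathrm E_\emptyset)&\qquad\textstyle\prod_{j\in V}\rho'_j=\prod_{j\in V}\rho_j,\\
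(\mathrm E_j)&\qquad\delta_j^t=w_j\delta^s_j,\\
(\mathrm E_{ij})&\qquad c_{ij}\delta^s_i\delta^s_j=a_{ij}\delta^s_i+a_{ji}\delta^s_j .
\end{aligned}$$

**Lemma B.1.** *Let $A\subseteq V$ with $|A|\le2$. Then $\Delta(x\setminus B,x)=0$ for all $B\subseteq A$ if and only if $(\mathrm E_B)$ holds for all $B\subseteq A$.*

*Proof.* Let $\nu^e(B)$ be the entry $(x\setminus B,x)$ of $(K^e)^{-1}K'^e$. Column $x$ of $\Delta$ is $K^t(\nu^t-\nu^s)$. By triangularity, the stated entries vanish if and only if $\nu^t(B)=\nu^s(B)$ for all $B\subseteq A$.

Let $\Pi^e(B)=\prod_{l\in V\setminus B}\pi_l^e(x\setminus B)$, and put $g^e(B)=\nu^e(B)\Pi^e(B)/\Pi'^e$. For $C\subseteq V$, row $x\setminus C$ of the equation defining $\nu^e$ reads
$$\sum_{B\subseteq C}g^e(B)\prod_{j\in C\setminus B}o^e_j(B)=\prod_{j\in C}o'^e_j .\tag{2}$$
Solving gives $g^e(\emptyset)=1$, $g^e(j)=\delta_j^e$, and
$$g^e(ij)=\delta^e_i\delta^e_j-\delta^e_i\big(o^e_j(i)-o^e_j\big)-\delta^e_j\big(o^e_i(j)-o^e_i\big).$$
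The condition $\nu^t(\emptyset)=\nu^s(\emptyset)$ is $(\mathrm E_\emptyset)$. Given this, $\nu^t(B)=\nu^s(B)$ is equivalent to $g^t(B)=w_Bg^s(B)$. For $B=j$, that is $(\mathrm E_j)$. For $B=ij$, substituting $(\mathrm E_i)$ and $(\mathrm E_j)$ turns it into $(\mathrm E_{ij})$. ∎

Lemmas A.2 and B.1 imply that, for each $j$,
$$(\mathrm E_j)\text{ fails at no more than }(q+1)R\text{ records.}\tag{3}$$

Call $\{i,j\}$ a *terminal pair* at $x$ if each is the only child of the other.

**Lemma B.2.**

1. *$a_{ij}\ne0$ if and only if $i\to j$.*
2. *If $i\to j$ and $j$ has a child other than $i$, the coefficient of $o_j^t(i)$ in $a_{ij}$ is nonzero.*
3. *If $i$ and $j$ are nonadjacent and have a common child, then $c_{ij}\ne0$.*
4. *$w_j\rho_j=1$ if and only if $j$ is a sink. In that case $(\mathrm E_j)$ says that $\rho_j'=\rho_j$.*
5. *As a function on $\{x:x_j\neq0\}$, $w_j$ has level sets that are subcubes. Each fixes the cell of $j$, the set of children of $j$ at $x$, and their cells.*
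6. *If $i\to j$ and $j$ is a sink, then $a_{ij}=-c_{ij}o_j^s$.*
7. *For a terminal pair satisfying $(\mathrm E_i)$ and $(\mathrm E_j)$, equation $(\mathrm E_{ij})$ is equivalent to $\rho'_i\rho'_j=\rho_i\rho_j$.*

*Proof.* If $i\not\to j$, the two terms of $a_{ij}$ cancel. If $i\to j$, then $o_j^t(i)$ and $o_j^t$ are distinct generators. Their coefficients involve only the $\rho$'s, and cannot both vanish because $\rho_j(i)\ne\rho_j$. This proves part 1.

Parts 2–5 follow by algebraic independence from the identities below, in which $l$ ranges over $V$:
$$\frac{w_{ij}\rho_j(i)}{w_i}=\prod_{l\ne i:\ j\to l}\frac{\rho_l(ij)}{\rho_l(i)},\qquad w_j=\frac1{\rho_j}\prod_{l:\ j\to l}\frac{\rho_l(j)}{\rho_l},$$
$$\frac{w_{ij}}{w_iw_j}=\frac{\rho_i\rho_j}{\rho_i(j)\rho_j(i)}\prod_{l:\ i\to l,\ j\to l}\frac{\rho_l(ij)\,\rho_l}{\rho_l(i)\rho_l(j)} .$$
For part 5, the denominator of the monomial $w_j$ lists exactly the stated cells, and these determine its numerator.

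For part 6, substitute $w_j=1/\rho_j$ and $w_{ij}=w_i/\rho_j(i)$.

For part 7, we have $w_{ij}=1/(\rho_i\rho_j)$, $w_i=w_{ij}\rho_j(i)$ and $w_j=w_{ij}\rho_i(j)$. Take $C=ij$ in (2). Each of the three terms with $B\ne ij$ is $w_{ij}$ times as large for $e=t$ as for $e=s$. So $g^t(ij)=w_{ij}g^s(ij)$ if and only if $o_i'^to_j'^t=w_{ij}o_i'^so_j'^s$. ∎

A *block* at $x$ is either a single sink or a terminal pair. Distinct blocks are disjoint. A block $\Gamma$ *fits* if $(\mathrm E_j)$ holds for each $j\in\Gamma$ and $\prod_{\Gamma}\rho_j'=\prod_\Gamma\rho_j$.

Identify vectors supported on $\{z:x\leadsto z\}$ with elements of $\bigotimes_{j\in V}\mathbb R^2$. For $W\subseteq V$, let
$$v^e_W=\bigotimes_{j\in W}\big(1,\pi^e_j(x)\big),$$
so that $v_V^e$ is column $x$ of $K^e$. For a block $\Gamma$, let $K_\Gamma^e$ and $T_\Gamma$ be the matrices of Appendix A for the covariates in $\Gamma$ alone. Here coordinate $j\in\Gamma$ ranges over $\{0,x_j\}$, and all other arguments of the rates are held at $x$.

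**Lemma B.3.** *Take any collection of blocks at $x$, with union $S$, and any vectors $f_\Gamma$. Then*
$$T\Big(v^s_{V\setminus S}\otimes\bigotimes_\Gamma f_\Gamma\Big)=v^t_{V\setminus S}\otimes\bigotimes_\Gamma T_\Gamma f_\Gamma .\tag{4}$$
*This holds for all rates on the graph $G$, generic or not. Moreover, if $\Gamma$ fits, then $T_\Gamma v'^s_\Gamma=v'^t_\Gamma$.*

*Proof.* No mask in $V\setminus\Gamma$ depends on a covariate in $\Gamma$. So for $B\subseteq S$, column $x\setminus B$ of $K^e$ is the tensor product of $v^e_{V\setminus S}$ with the corresponding columns of the matrices $K_\Gamma^e$. The matrix $T$ maps each source column to its target column, and the columns of $K_\Gamma^s$ form a basis. Multilinearity gives (4).

For the last claim, apply Lemma B.1 to the system on $\Gamma$ alone. Its coefficients $w_B$ equal those of the full system, and Lemma B.2(7) supplies $(\mathrm E_{ij})$ when $\Gamma$ is a pair. ∎

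## Appendix C: Local Rigidity

Suppose that $(\mathrm E_j)$ holds at $x$ for every $j\in V$. Write $\delta_j=\delta_j^s$. Both of the competitor's rates for $j$ at $x$ then lie in $\mathbb F(\delta_j)$, and they equal the true rates if $\delta_j=0$.

Call a pair $ij$ *violated* if $(\mathrm E_{ij})$ fails. Let $U$ be the set of non-sinks with $\delta_j\ne0$. Let $H$ be the undirected graph on $U$ whose edges are the pairs that are adjacent in $G$ and not violated.

**Lemma C.1.**

**(a)** *If a union $W$ of components of $H$ has $h$ edges, then $\operatorname{td}(\delta_j:j\in W)\le|W|-h$.*

**(b)** *A component of $H$ that is a tree and meets no violated pair is a terminal pair.*

**(c)** *If $(\mathrm E_\emptyset)$ holds and no pair is violated, then every block fits, and $\delta_j=0$ for every $j$ outside the blocks.*

*Proof.* (a) Since $U$ contains no sinks, each edge that is not a terminal pair has an orientation $i\to j$ in $G$ such that $j$ has a child other than $i$. For each such edge in $W$, choose one such orientation and mark the generator $o_j^t(i)$. This generator occurs in the equation of no other edge. Let $h_1$ be the number of marked generators. Let $\mathbb F_0$ be the field generated by the unmarked ones, so that $\mathbb F$ has transcendence degree $h_1$ over $\mathbb F_0$.

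By Lemma B.2(2) and $\delta_i\neq0$, equation $(\mathrm E_{ij})$ can be solved for its marked generator. Hence $\mathbb F(\delta_W)=\mathbb F_0(\delta_W)$.

The other $h-h_1$ edges are disjoint terminal pairs. By Lemma B.2(1), each gives a nontrivial relation over $\mathbb F_0$ between its two $\delta$'s. Thus $\mathbb F(\delta_W)$ has transcendence degree at most $|W|-(h-h_1)$ over $\mathbb F_0$. Subtracting $h_1$ proves (a).

(b) Let $i\in U$ lie in no violated pair, and let $j$ be a child of $i$. If $\delta_j=0$, then $(\mathrm E_{ij})$ gives $a_{ij}\delta_i=0$, which is false. If $j$ is a sink, Lemma B.2(1) and (6) turn $(\mathrm E_{ij})$ into $\delta_j=-o_j^s$. This says that $o_j'^s=0$, which is impossible. So $j\in U$, and $ij$ is an edge of $H$.

Every vertex of the given tree therefore has a child, and all its children lie in the tree. Suppose that two of its vertices $i,j$ share a child. They cannot be adjacent, since $H$ would then contain a triangle. So $(\mathrm E_{ij})$ reads $c_{ij}\delta_i\delta_j=0$, contrary to Lemma B.2(3).

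Within the tree, all out-degrees are thus at least one and all in-degrees are at most one. Hence all equal one, and the vertices form a single directed cycle. Its underlying graph is a tree only if it has length two.

(c) The blocks fit by Lemma B.2(4) and (7). Let $W$ be the union of the components that are not trees, so that $h\ge|W|$. By (b), it suffices to show that $W$ is empty. Suppose that it is not.

By the first paragraph of the proof of (b), any terminal pair that meets $U$ is an edge of $H$. A component covered by terminal pairs consists of a single pair and is a tree. So the set $W_0$ of vertices of $W$ that lie in no terminal pair is nonempty.

Sinks, terminal pairs and vertices with $\delta_j=0$ cancel from $(\mathrm E_\emptyset)$. What remains is
$$\prod_{j\in W_0}\frac{o_j^s+\delta_j}{o_j^t+w_j\delta_j}=\prod_{j\in W_0}\rho_j .$$
Each factor on the left is nonconstant in $\delta_j$, because $w_j\rho_j\neq1$. This is a nontrivial relation over $\mathbb F_0$, in variables disjoint from those of the terminal pairs. The bound in (a) improves to $|W|-h-1<0$, a contradiction. ∎

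## Appendix D: Identification with a Known Graph

**Proof of Theorem 5.1(a).** The competitor has the same graph, and hence the same cells and blocks.

Call a sink *matched* at $x$ if it fits. Call a terminal pair $ij$ *matched* if it fits at $x$, the sink $i$ fits at $x\setminus j$, and the sink $j$ fits at $x\setminus i$. For a matched block, the last claim of Lemma B.3 gives $T_\Gamma K_\Gamma'^s=K_\Gamma'^t$ column by column, the column of the all-zero record being trivial. Hence $T_\Gamma'=T_\Gamma$.

Let $\mathcal S_x$ be the collection of the competitor's rates at $x$, in both domains, for those $j\in V(x)$ that lie in no matched block.

*Step 1: the collections $\mathcal S_x$ generate $T'$.* Apply (4) to the competitor and the matched blocks. Take each $f_\Gamma$ to be the unit vector at which all of $\Gamma$ is present. We obtain a vector $f_x$ such that $f_x$ and $T'f_x$ have entries in $\mathbb F(\mathcal S_x)$. The vector $f_x$ is supported on $\{z:x\leadsto z\}$ and is nonzero at $x$. These vectors form a basis, so the entries of $T'$ lie in $\mathbb F(\bigcup_x\mathcal S_x)$.

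*Step 2: a wrong rate that occurs once occurs often.* Let $C$ be a cell of $j$ on which $(\delta^s_j,\delta_j^t)\ne(0,0)$. We claim that if $j$ lies in a matched block at more than half of the points of $C$, then it does so at all of them.

At those points $(\mathrm E_j)$ holds. Since $\delta_j^s$ and $\delta_j^t$ are constant on $C$, the function $w_j$ takes one value on more than half of $C$. By Lemma B.2(5), it is constant on $C$, and so are the children of $j$ and their cells.

If there are no children, $j$ is a matched sink throughout $C$. Otherwise there is exactly one child $i$, and $i\to j$. The condition that $i$ has no other child defines a subcube. It holds on more than half of $C$, and hence on all of it. Whether the pair is matched depends only on the cells of $i$ and $j$, which are constant on $C$. This proves the claim.

Consequently, a rate outside $\mathbb F$ that belongs to some $\mathcal S_x$ belongs to at least $(q+1)^m/2$ of them. Choose a transcendence basis $\mathcal B$ from $\bigcup_x\mathcal S_x$. Since $|\mathcal B\cap\mathcal S_x|\le\operatorname{td}(\mathcal S_x)$, double counting gives
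$$\operatorname{td}(T')\le|\mathcal B|\le\frac{2}{(q+1)^m}\sum_x\operatorname{td}(\mathcal S_x).\tag{5}$$

*Step 3: bounding the sum.* By Lemmas A.2 and B.1, there are at most $(1+qd)R$ records at which $(\mathrm E_\emptyset)$ or some $(\mathrm E_j)$ fails. Each contributes at most $2d$.

At any other record, all sinks are matched and Lemma C.1 applies. A component of $H$ contributes at most one to $\operatorname{td}(\mathcal S_x)$ if it is a tree, and zero otherwise. There are two kinds of tree.

- The tree meets a violated pair. Each violated pair meets at most two trees. By Lemmas A.2 and B.1, these records have at most $\binom d2q^2R$ violated pairs in total.
- The tree meets no violated pair. It is then a terminal pair $ij$ that fits, and it contributes only if it is unmatched. After possibly exchanging $i$ and $j$, this means that $(\mathrm E_i)$ fails at $x\setminus j$. By (3), there are at most $d(d-1)\,q(q+1)R$ such triples $(x,i,j)$.

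Adding the three contributions,
$$\sum_x\operatorname{td}(\mathcal S_x)\le\big[2d(1+qd)+d(d-1)q^2+d(d-1)q(q+1)\big]R\le q^2(5d^2-d)R .$$
This holds for every label. By (1) and (5),
$$R\le\frac{2Lq^2(5d^2-d)}{(q+1)^m}\,R .$$
The coefficient is less than one, so $R=0$. ∎

**Proof of Theorem 5.2.** Every cell of $j$ leaves the coordinate of some child of $j$ free. By Lemma B.2(5), each level set of $w_j$ covers at most half of the cell. So if the competitor's rates differ from the truth on a cell, $(\mathrm E_j)$ fails on at least half of it.

By (3), there are at most $2(q+1)^{1-m}R$ such cells for each mask and label. Each carries two rates, so (1) gives $R\le4Ld\,(q+1)^{1-m}R$. Hence $R=0$, and there are no such cells. Thus $\pi'=\pi$, and inverting $K_y^s$ gives $p'=p$. ∎

## Appendix E: Non-Identification below the Threshold

**Proof of Theorem 5.1(b).** Let $r=d-m$. Let $G$ contain every edge among the first $r$ vertices, and no others. Then $T=T_{(1)}\otimes T_{(2)}$, with factors for the first $r$ and the last $m$ covariates. Neither factor depends on the label.

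Use the rates and the vectors $M_y^s$ as local coordinates for $\theta$. Put
$$\bar M=\sum_yM_y^s,\qquad M^*=\sum_yy\,M_y^s .$$
The observables are the $M_y^s$ and $T\bar M$. The vector $TM^*$ lists the moments $\mathbb E^t[Y\mathbf 1\{\widetilde X\leadsto z\}]$. We construct a tangent direction, denoted by a dot, that fixes the observables and moves $TM^*$.

Each pattern $x$ of the first $r$ covariates has its own rates. Perturb only the $q^3\binom r3$ patterns with exactly three nonzero entries. At each, impose the linearized equations $(\mathrm E_\emptyset)$ and $(\mathrm E_j)$. These are four linear conditions on six rates. We obtain a space of directions, defined over $\mathbb F$, of dimension at least $2q^3\binom r3$.

*Few rows move.* Differentiate the proof of Lemma B.1 at the true rates. It shows that the perturbed columns of $\dot T_{(1)}K^s_{(1)}$ are supported on records with at most one nonzero entry. The other columns vanish. Row $0$ of every $K$ consists of ones, so row $0$ of $T_{(1)}$ is constant. Thus $\dot T_{(1)}$ is supported on $qr$ fixed rows, and $\dot T\bar M=0$ imposes at most $qr(q+1)^m$ linear conditions.

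By hypothesis, $qr(q+1)^m<2q^3\binom r3$. So there is a nonzero direction, defined over $\mathbb F(\bar M)$, with $\dot T\bar M=0$.

*Some row moves.* Suppose that $\dot T=0$. At a perturbed pattern with support $\{i,j,l\}$, the linearized equation $a_{ij}\dot\delta^s_i+a_{ji}\dot\delta^s_j=0$ then holds, as do those for the other two pairs. The determinant of this system is
$$a_{ij}a_{jl}a_{li}+a_{ji}a_{lj}a_{il}.$$
By Lemma B.2(2), each of the six coefficients contains a generator that occurs in none of the others, so the determinant is nonzero. The direction would therefore be zero, a contradiction.

The entries of $M^*$ are algebraically independent over $\mathbb F(\bar M)$, so $\dot TM^*\ne0$.

At a generic point, the Jacobian of the observables has maximal rank, and hence locally constant rank. By the constant rank theorem, our direction is tangent to a curve of competitors. Along this curve $P^t(\widetilde X)$ is fixed and $TM^*$ changes. Hence $\mathbb E^t[Y\mid\widetilde X]$ changes. ∎

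## Appendix F: Identification with an Unknown Graph

**Proof of Theorem 5.3(a).** Appendices A–C make no use of the competitor's graph. The competitor has at most $2Ld\,2^k$ rates, so $R\le2Ld\,2^k$ by (1).

Fix a label. Call a record *bad* if one of its equations $(\mathrm E_B)$ fails. By Lemmas A.2 and B.1, the number of bad records is at most
$$\Big(1+d+\binom d2\Big)R\le d^2R<2^{d-k-3}.$$
By Lemma C.1(c), the following conditions hold at every record that is not bad.

1. If $j\in V(x)$ lies in no block, then $\pi_j'^e(x)=\pi_j^e(x)$ in both domains.
2. If $i,j\in V(x)$ with $i\to j$ and $j\to i$, then $\rho_i'\rho_j'=\rho_i\rho_j$.
3. $(\mathrm E_j)$ holds for every $j\in V(x)$.

For condition 2, note that either $ij$ is a block or neither vertex lies in one.

We show that a condition that fails once fails at $2^{d-k-3}$ or more records. We use the fact that a nonzero real multilinear polynomial of degree at most $b$ is nonzero at $2^{d-b}$ or more points of $\{0,1\}^d$ (Nisan and Szegedy, 1994).

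*Condition 1.* Suppose that it fails for $j$ at $x$. Let $A$ consist of $j$ and one child $i$ at $x$. If $i\to j$, add a third vertex of $V(x)$ that is a child of $i$ or of $j$. Then $j$ lies in no block at any record whose support contains $A$. Apply the fact to $(\pi_j'^e-\pi_j^e)\prod_{l\in A}x_l$, which has degree at most $k+3$.

*Condition 2.* Apply the fact to $x_ix_j\log\big(\rho_i'\rho_j'/(\rho_i\rho_j)\big)$, which has degree at most $k+2$.

*Condition 3.* Suppose that $(\mathrm E_j)$ fails at $x$. Let $C'$ be the competitor's cell of $j$ that contains $x$, so that $|C'|\ge2^{d-k-1}$. The true cells of $j$ split $C'$ into equal parts, whose number is a power of two. Rewrite $(\mathrm E_j)$ as
$$(w_j\rho_j-1)\,o_j^t=w_jo_j'^s-o_j'^t,$$
where $o_j'^s$ and $o_j'^t$ are constant on $C'$.

If this holds at a point with $w_j\rho_j\ne1$, then that part's generator $o_j^t$ lies in the field generated by the true $\rho$'s and the two numbers $o_j'^s,o_j'^t$. By algebraic independence, this can happen for at most two parts. If it holds at a point with $w_j\rho_j=1$, then $\rho_j=\rho_j'$, which can happen for at most one part. So if there are four or more parts, $(\mathrm E_j)$ fails on at least a quarter of $C'$.

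If there are at most two parts, consider the one that contains $x$. On it, $(\delta_j^s,\delta_j^t)$ is constant and nonzero. So $(\mathrm E_j)$ holds on at most one level set of $w_j$, a subcube that misses $x$. Again it fails on at least a quarter of $C'$.

All three conditions therefore hold at every record. So at every $x$, all blocks fit and the rates outside the blocks are the true ones. Lemma B.3 with $f_\Gamma=v_\Gamma'^s$ gives $Tv_V'^s=v_V'^t$. Hence $\Delta=0$ and $T'=T$ for every label. ∎

**Proof of Theorem 5.3(b).** Split $\{4,\dots,d\}$ into sets $F_1$ and $F_2$ of nearly equal size. Let $C=\{x:x_3=0,\ x_{F_2}=0\}$. Take UCAR rates in $(0,1)$ and a law $p$ close to uniform. We build a competitor in two steps.

First, let $g$ be a positive function of $(x_1,x_2,x_{F_1})$. Put $\pi_3'^e=g\pi_3^e$ in both domains. For each $x$ with $x_3=1$, set
$$p'(x,y)=\frac{p(x,y)}{g(x)},\qquad p'(x\setminus3,y)=p(x\setminus3,y)+\Big(1-\frac1{g(x)}\Big)p(x,y).$$
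This preserves the joint law of $(\widetilde X,Y)$ in both domains. Choose $g$ so that $\sum_yp'(x,y)=2^{-d}$ for all $x\in C$. There is one equation for each value of $g$. For $p$ near uniform, the solution is near $1$, so the new parameter is valid.

Second, take $\lambda\ne1$ close to $1$, and change the target rates on $C$ only:

- Where $(x_1,x_2)=(1,1)$, multiply $\pi_1^t$ by $\lambda$ and $\pi_2^t$ by $1/\lambda$.
- Where $(x_1,x_2)=(1,0)$, multiply $\pi_1^t$ by $2-\lambda$.
- Where $(x_1,x_2)=(0,1)$, multiply $\pi_2^t$ by $2-1/\lambda$.

Target moments with $z_1=z_2$ do not change. For the others, the changes cancel after summing over $y$, because the covariate marginal of $p'$ is constant on $C$. We therefore have a competitor. Its in-degrees are at most $\lceil(d-3)/2\rceil+2=\lfloor d/2\rfloor+1\le k$.

Let $z\in C$ have $(z_1,z_2)=(1,0)$ and $z_{F_1}=\mathbf 1$, and let $\bar z$ be $z$ with its second coordinate set to $1$. The moment $\sum_yyM_y^t(z)$ changes by a nonzero multiple of
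$$\sum_yy\,\big[p'(\bar z,y)-p'(z,y)\big].$$
This is continuous in $p$. When the covariate marginal is exactly uniform we have $p'=p$, and the sum can be made nonzero with $p$ arbitrarily close to uniform. It is therefore nonzero on an open set, where the two target predictors differ. ∎

## Appendix G: General Parametric Shift Models

**Proof of Theorem 5.4.** Take $\mathbb F=\mathbb Q(\vartheta)$. For almost every $p$, the free entries of $p$ are algebraically independent over $\mathbb F$. Write $P_y^e=P^e(\widetilde X=\cdot\,,Y=y)$. Then
$$P^t_y=Z^{-1}A_yP_y^s,\qquad A_y=Q^t_y\operatorname{diag}(\omega(\cdot,y))\,(Q_y^s)^{-1},\qquad Z=\sum_{x,y}\omega(x,y)p(x,y).$$

For a competitor, let $E$ be the matrix with blocks $(Z/Z')A_y'-A_y$ side by side. It annihilates the stacked vector $(P_y^s)_y$, and its entries lie in $\mathbb F(\vartheta',Z/Z')$. By Lemma A.1, $\operatorname{rank}E\le D+1$.

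Let $B$ be the set of records that index nonzero rows of $E$. Outside $B$, the two labeled target laws agree. Row $z$ is supported on columns $(x,y)$ with $x\leadsto z$, so the rows of conflicting records have disjoint supports. Hence $B$ contains no $D+2$ pairwise conflicting records.

The Motzkin–Straus theorem (1965) says that, in a graph with no clique of size $D+2$, two i.i.d. random vertices are nonadjacent or equal with probability at least $1/(D+1)$. Apply it to the conflict graph, with the target law conditioned on $B$. This gives $\gamma\ge P^t(B)^2/(D+1)$. ∎

## Appendix H: Convergence of the Estimator

**Proof of Theorem 6.1.** The map $\Phi$ is polynomial with rational coefficients. The Zariski closure $\mathcal V$ of its image is irreducible and defined over $\mathbb Q$, and its dimension is the maximal rank of $d\Phi$.

The parameters at which the rank drops, or which map to singular points of $\mathcal V$, form a proper subvariety defined over $\mathbb Q$. The generic point $\theta$ avoids it. So the real points of $\mathcal V$ form a manifold near $\Phi(\theta)$, and $\Phi$ is a submersion onto this manifold at $\theta$. Let $\sigma$ be a smooth local section with $\sigma(\Phi(\theta))=\theta$.

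By Theorem 5.1(a) and Remark 1, the labeled target law is identified throughout a neighborhood of $\theta$. Hence, whenever $\Phi(\widehat\theta)$ is close enough to $\Phi(\theta)$, the parameters $\widehat\theta$ and $\sigma(\Phi(\widehat\theta))$ have the same labeled target law. That law is thus a locally Lipschitz function of $\Phi(\widehat\theta)$. The first claim follows from
$$\|\Phi(\widehat\theta)-\Phi(\theta)\|_2\le2\|\widehat\Phi-\Phi(\theta)\|_2+1/n=O_P(n^{-1/2}).$$

Every record has positive target probability, so the regression function converges at the same rate. The excess squared error is its squared $L^2(P^t)$ error, which is $O_P(1/n)$. ∎
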